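\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\s}[1]{\mathsf{#1}}

\title{Equilibrium Externalities under Top Trading Cycles:\\ Three Schools versus Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large one student's equilibrium externality can be when seats at a fixed number of schools are allocated by Top Trading Cycles. With at most three schools, adding a student changes at most 164 other assignments, whatever the size of the market. For i.i.d.\ students with bounded outcomes, the Marginal Policy Effect (MPE) of raising the treated share is then uniformly bounded and average outcomes concentrate. With four schools, one student can change a quarter of all assignments. Moreover, up to a fixed scale factor, every continuous function from $[0,1]$ to $[0,1]$ is the large-market welfare curve of some four-school population, simultaneously for a wide range of capacities. The large-market MPE can therefore exist at no baseline, or be positive at almost every baseline for a policy that halves welfare. In another four-school population, average outcomes stay random in the limit. These populations have smooth score densities, which are not bounded away from zero.
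\end{abstract}

\section{Introduction}

A student who joins a school assignment process affects other students. She takes a seat, the student who would have had it takes a different one, and the adjustment continues until the market clears. Any evaluation of a policy that changes applications has to account for these consequences. A common intuition is that, in a market with a few large schools, each of them amounts to a handful of students moving across admission cutoffs.

\citet{AR} turn this intuition into a method. They add to each agent's outcome the externality she imposes on the rest of the market. The Marginal Policy Effect (MPE), the derivative of welfare along a reform, is then the covariance between this equilibrium-adjusted outcome and the score of the reform. Their analysis assumes that cutoffs are differentiable in the distribution of reports. They apply it to Deferred Acceptance (DA), and they sketch an application to Top Trading Cycles (TTC) in which the required regularity is assumed and the calculation is illustrated with two schools.

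This paper asks what TTC itself guarantees about these objects. Is the externality bounded? Does the MPE exist, at least for most policies and most capacities? The answers change between three schools and four.

With at most three schools, adding a student changes the assignments of at most 164 others, for all preferences, priorities and capacities. If students are i.i.d.\ and outcomes are bounded, the MPE of raising the treated share is therefore bounded uniformly in the population and in the market size $n$, and average outcomes concentrate at rate $n^{-1/2}$.

With four schools, one student can change a quarter of all assignments, and the MPE can be of order $\sqrt n$, the largest order possible under any mechanism. Our main result concerns the large-market limit. Let $g:[0,1]\to[0,1]$ be any continuous function. We construct a four-school population in which
\[
\text{welfare when a share $\theta$ is treated}\;\longrightarrow\;\kappa\, g(\theta)
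\]
uniformly in $\theta$, provided that each school's capacity lies between $\eta n$ and $(1-\eta)n$. The constant $\kappa>0$ depends only on $\eta$. The treatment merely induces some students to apply, and its direct effect is zero. The MPE of the limit may thus exist at no baseline. It may also be positive at almost every baseline although treating everyone halves welfare. A related population violates the law of large numbers: its average outcome remains random however large the market is.

The reason is that TTC can copy a disturbance. An additional student changes which school's priority a later student uses to trade. With three schools, the markets with and without her can be cleared so that they differ by at most two students until a school fills. With four, a group of six students can turn one additional student into two, and the operation can be repeated before any school fills.

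Our four-school results describe worst cases. The priorities are designed for the purpose, the constants are not optimized, and we make no claim about any actual district. The exact limit theorems use score densities that are infinitely differentiable but not bounded away from zero on their support. A positive lower bound on the density does not give a guarantee that is uniform across populations, however: every curve $\kappa g$ can still be approximated arbitrarily well.

Our work belongs first to the literature on causal inference in markets. \citet{HLW} relate the derivative of welfare in the treatment probability to average direct and indirect effects. \citet{Munro} and \citet{AR} express the indirect effect through cutoffs, under smoothness conditions. Our examples do not contradict their theorems. They show that, under TTC, differentiability is a substantive restriction that cannot be secured by perturbing the capacities or the baseline policy.

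We also contribute to the theory of large matching markets. For stable matchings, \citet{AL} obtain uniqueness and convergence for generic capacities, \citet{ST} link discontinuity to multiplicity, and \citet{SS} prove a law of large numbers by bounding one student's influence when priorities are strongly correlated. The closest work on TTC is \citet{LL}, who describe the continuum assignment by a differential equation and relate it to finite markets. They impose conditions on the density that include a positive lower bound. Our three-school bounds require no density, while our four-school results show that some such condition is needed for convergence. \citet{CT} study a different limit, in which the number of objects grows.

Finally, \citet{GT} study how one applicant can affect a matching. Crediting Arnosti, they note that one report can change every assignment when there are as many schools as students, even under serial dictatorship. They therefore measure the complexity of the effect instead of its size. Once the number of schools is fixed, size becomes informative again. Our constructions draw on the idea of simulating a computation with a matching problem \citep{Sub} and on the view of cycle removal as popping stacks \citep{Wil}. The main theorem is in the spirit of the ``anything goes'' results for excess demand \citep{Deb}.

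Section~\ref{sec:frame} sets up the model and Section~\ref{sec:main} states the main results. Section~\ref{sec:ex} gives examples. Section~\ref{sec:ext} treats full-support populations and compares TTC with DA, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Framework}\label{sec:frame}

\subsection{Environment}

There are $K$ schools and an outside option $0$. Student $i$'s report $R_i$ consists of a strict ranking of $\{0,\dots,K\}$ and a vector of priority scores in $[0,1]^K$. A \emph{market} is a finite set of students, with no tied scores at any school, together with a vector $q$ of nonnegative integer capacities.

Seats are allocated by TTC \citep{ShS,AS}. A school is \emph{open} if it has a seat left. Each open school points to its highest-scoring remaining student. Each student points to her favorite among the open schools and $0$. A \emph{cycle} is a directed cycle of this graph, or a single student who points to $0$. To \emph{clear} a cycle is to give each of its students the option she points to, and to remove these students and the seats they take. A \emph{run} clears cycles until no student remains. The resulting assignment $(A_i)$ does not depend on the run.

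Student $i$ \emph{displaces} another student if the latter's assignment changes when $i$ is removed and capacities are held fixed. The change can be for better or for worse. We write $N_i$ for the number of students displaced by $i$.

A binary treatment $W_i$ determines the report $R_i=R_i(W_i)$ and the outcome $Y_i=Y_i(W_i,A_i)$. A \emph{population} is a joint distribution of the potential reports $R_i(w)$ and potential outcomes $Y_i(w,k)$. We maintain the following assumption.

\begin{assumption}[Sampling]
Potential outcomes lie in $[0,1]$, and each score has an atomless distribution under each treatment. The $n$ students are i.i.d.\ draws from the population. Treatments are i.i.d.\ Bernoulli$(\theta)$ and independent of these draws.
\end{assumption}

We call a population \emph{smooth} if, for each treatment and each ranking, the scores of the students who submit that ranking have an infinitely differentiable density on $[0,1]^K$.

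\subsection{From Displacement to Welfare}

Let $\bar Y_n$ be the average outcome and let $\U_n(\theta):=\E_\theta[\bar Y_n]$ be welfare. The MPE is $\U_n'(\theta)$, and the score of the corresponding reform is $s(W_i):=W_i/\theta-(1-W_i)/(1-\theta)$. Write $Y_{i'}^{-i}$ for the outcome of $i'$ in the market without $i$. The finite-market counterpart of the equilibrium-adjusted outcome of \citet{AR} is
\[
\Psi_i:=Y_i+\underbrace{\sum_{i'\ne i}\big(Y_{i'}-Y_{i'}^{-i}\big)}_{\text{externality}},\qquad\text{so that}\qquad |\Psi_i-Y_i|\le N_i .
\]
The following identity is a version of the one in \citet{HLW}. It holds for any anonymous mechanism.

\begin{proposition}[The MPE in a Finite Market]\label{prop:mpe}
For $\theta\in(0,1)$,
\[
\U_n'(\theta)=\E_\theta[\Psi_i\,s(W_i)]\qquad\text{and}\qquad |\U_n'(\theta)|\le\frac12\sqrt{\frac{n}{\theta(1-\theta)}} .
\]
\end{proposition}

The term $\E_\theta[Y_i\,s(W_i)]$ is the \emph{direct effect}, which a comparison of treated and untreated students measures. When $\U_n$ converges, we call its limit \emph{large-market welfare} and the derivative of the limit the \emph{large-market MPE}.

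\section{The Size of the Externality}\label{sec:main}

\subsection{At Most Three Schools}

\begin{theorem}[Bounded Externalities]\label{th:three}
In every market with at most three schools, each student displaces at most $164$ others.
\end{theorem}

The proof clears the markets with and without the student side by side. Until a school fills, their difference can be kept within a list of four configurations, each involving at most two students. After a school fills, a bounded correction reduces the problem to one with fewer schools.

\begin{corollary}\label{cor:three}
Let $K\le3$. For every population, all $n$ and $q$, every $\theta\in(0,1)$ and every $t>0$,
\[
|\Psi_i-Y_i|\le164,\qquad |\U_n'(\theta)|\le329,\qquad
\Pr_\theta\big(|\bar Y_n-\U_n(\theta)|\ge t\big)\le2e^{-2nt^2/329^2}.
\]
\end{corollary}

In particular, large-market welfare is Lipschitz whenever it exists, and it is the integral of its MPE.

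\subsection{Four Schools}

To see what a fourth school adds, suppose that seats are plentiful and that the priority lists begin as follows. Each student's first choice is in parentheses.
\[
\begin{array}{ll}
\text{School 1: } \s X(2),\ \s C(4) & \qquad\text{School 2: } \s A(3),\ \s D(3)\\
\text{School 3: } \s B(1),\ \s C(4),\ \s E(2),\ \s E'(2) & \qquad\text{School 4: } \s B(1),\ \s D(3)
\end{array}
\]
If $\s X$ is absent, then $\s C$ trades with $\s B$, $\s E$ trades with $\s A$, and $\s E'$ trades with $\s D$. Nobody is left. If $\s X$ is present, then $\s X$, $\s A$ and $\s B$ trade, and next $\s C$ trades with $\s D$. Both $\s E$ and $\s E'$ are left. One student who heads a list and wants school 2 has turned into two such students. Repeating this step gives our first lower bound.

For the rest of the paper we fix $\eta\in(0,1/2)$ and set
\[
\kappa:=\eta/400,\qquad \Q_n:=\{q\in\mathbb Z^4:\ \eta n\le q_k\le(1-\eta)n\text{ for all }k\}.
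\]

\begin{theorem}[Unbounded Externalities]\label{th:four}
Let $K=4$.
\begin{enumerate}
\item[(a)] For every $T\ge1$ there is a market with $n=2^{T+3}-5$ students in which one student displaces more than $n/4$ others.
\item[(b)] For every large $n$ there is a population such that, for each $q\in\Q_n$, we have $\U_n'(\theta)\ge\kappa^2\sqrt n/3600$ at some $\theta\in[1/2,3/4]$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:mpe}, the order in part (b) cannot be exceeded. All our four-school results extend to $K>4$ by adding schools that nobody finds acceptable.

\subsection{Large-Market Welfare}

The population in Theorem~\ref{th:four}(b) changes with $n$, and the large MPE may occur only in a narrow window of policies. Our main theorem holds the population fixed and describes welfare at every policy.

We say that the treatment is \emph{pure outreach} if three conditions hold. It changes no scores and no potential outcomes. Its only effect is that some students apply who would otherwise rank $0$ first. The outcomes of these students are identically zero. The direct effect of such a treatment vanishes, so it affects welfare only through the externality.

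\begin{theorem}[Every Continuous Welfare Curve Occurs]\label{th:any}
Let $g:[0,1]\to[0,1]$ be continuous. There is a smooth four-school population $\Pi_g$, with binary outcomes and a pure outreach treatment, such that
\[
\lim_{n\to\infty}\ \sup_{q\in\Q_n}\ \sup_{\theta\in[0,1]}\ \E_\theta\big|\bar Y_n-\kappa g(\theta)\big|=0 .
\]
\end{theorem}

The construction arranges students in infinitely many stages, with smaller stages higher in the priority lists. Each stage doubles the number of students passed to it, and then adds or subtracts a term proportional to $(\theta-t)_+$. These terms form a series for $g$. A stage that is followed by $j$ doublings needs only $2^{-j}$ times the mass it would otherwise require, which allows the whole series to fit in one population. The final count determines how many members of one group obtain their first choice.

Sampling noise is doubled too. In Theorem~\ref{th:any} we control it by making some stages so narrow that little can pass through them. Without such stages, the few students at the top of the lists have a lasting influence, as the first draws do in a P\'olya urn.

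\begin{theorem}[Aggregate Uncertainty]\label{th:lln}
There is a smooth four-school population, with binary outcomes and no response to treatment, such that for every nonempty open interval $I\subset(0,\kappa)$,
\[
\liminf_{n\to\infty}\ \inf_{q\in\Q_n}\ \Pr(\bar Y_n\in I)>0 .
\]
In particular, the variance of $\bar Y_n$ stays bounded away from zero as $n\to\infty$.
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{A Market without a Marginal Policy Effect}

Let $g$ be continuous and nowhere differentiable. Under $\Pi_g$, large-market welfare is deterministic and continuous, but the large-market MPE exists at no baseline. Passing to the finite market does not give a stable substitute. Total variation is lower semicontinuous under uniform convergence, and $g$ has infinite variation on every interval. Hence $\int_I|\U_n'(\theta)|\,d\theta\to\infty$ for every nondegenerate interval $I\subset[0,1]$ and every sequence of capacities in $\Q_n$.

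\subsection{A Marginal Policy Effect with the Wrong Sign}

Let $F$ be the Cantor function and let $g(\theta)=(2+\theta-2F(\theta))/3$. The large-market MPE exists and equals $\kappa/3$ on an open set of baselines of full measure. An analyst who measured it without error at a uniformly drawn baseline would almost surely recommend expanding the program. Yet welfare is $2\kappa/3$ when nobody is treated and $\kappa/3$ when everybody is.

\subsection{Finitely Many Priority Groups}

The first two examples use infinitely many groups of students. With finitely many groups of comparable size, the MPE can exist and still be exponentially large in their number.

\begin{proposition}\label{prop:exp}
For every $T\ge2$ there is a four-school population of $5T+8$ groups, each with mass at least $\kappa/T$ and with scores uniform on a box, such that for capacities in $\Q_n$ large-market welfare is affine near $\theta=1/2$ with slope $2^{T+1}\kappa/T$.
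\end{proposition}

\section{Extensions}\label{sec:ext}

\subsection{Populations with Full Support}

The populations $\Pi_g$ contain only carefully chosen students. Their behavior approximately survives the arrival of a small share of arbitrary ones.

\begin{proposition}[Robustness]\label{prop:robust}
For every continuous $g:[0,1]\to[0,1]$ and every $\delta>0$ there is $\varepsilon>0$ with the following property. For every four-school population $\Pi'$, under the mixture $(1-\varepsilon)\Pi_g+\varepsilon\Pi'$,
\[
\limsup_{n\to\infty}\ \sup_{q\in\Q_n}\ \sup_{\theta\in[0,1]}\ \E_\theta\big|\bar Y_n-\kappa g(\theta)\big|\le\delta .
\]
\end{proposition}

If $\Pi'$ has uniform rankings and scores, the mixture has a smooth density bounded away from zero. Thus no bound on the MPE, and no modulus of continuity for welfare, holds uniformly over smooth full-support populations with four schools.

\subsection{Comparison with Deferred Acceptance}

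Under DA, one student can also set off a long chain of rejections. Classical comparative statics \citep{RS} imply that this can happen only at exceptional capacities. We record the consequence for comparison, writing $\mathbf 1$ for the vector of ones.

\begin{proposition}\label{prop:da}
Under student-proposing DA, for every $K$, every population, all $n$ and $q$, every $\theta\in(0,1)$ and every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\big|\U_n'(\theta;q+t\mathbf 1)\big|\le1+\frac{2Kn}{T}.
\]
\end{proposition}

Taking $T$ close to $(1-2\eta)n$ shows that, if four-school DA welfare converges to a single curve uniformly over $\Q_n$, that curve is Lipschitz with constant $1+8/(1-2\eta)$. Theorem~\ref{th:any} is therefore false for DA.

\section{Conclusion}\label{sec:concl}

DA and TTC can both be described by finitely many cutoffs, but they transmit small changes in the applicant pool differently. Under TTC, one student's externality is uniformly bounded if and only if there are at most three schools. With four, the mechanism can generate any continuous welfare curve up to scale, and its aggregate outcome need not become deterministic. Local policy evaluation under TTC thus depends on properties of the joint distribution of preferences and priorities. A researcher who observes the reports can examine the realized market directly, by rerunning TTC without each student and counting the changed assignments. It remains open which of the priority rules used in practice keep these counts bounded.

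\appendix
\numberwithin{equation}{section}

\section{Upper Bounds}

\subsection{Preliminaries}

\begin{proof}[Proof of Proposition~\ref{prop:mpe}]
Differentiating the Bernoulli likelihood gives $\U_n'(\theta)=\E_\theta[\bar Y_n\sum_i s(W_i)]$. By symmetry this equals $\E_\theta[s(W_i)\sum_{i'}Y_{i'}]$. The sum $\sum_{i'\ne i}Y_{i'}^{-i}$ is independent of $W_i$, and $s(W_i)$ has mean zero, so the sum can be subtracted. The bound follows from the Cauchy--Schwarz inequality, since $\operatorname{Var}\bar Y_n\le1/4$ and $\operatorname{Var}s(W_i)=1/(\theta(1-\theta))$.
\end{proof}

We use two elementary properties of TTC. The first is well known.

\begin{lemma}\label{lem:run}
(a) All runs give the same assignment. (b) Fix a run and some of its cycles. Delete the students in these cycles and the seats they receive, together with any number of the seats that the run leaves empty. In the resulting market, every other student keeps her assignment.
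\end{lemma}

\begin{proof}
(a) Two distinct cycles present at the same time share no student or school, and clearing one leaves the other in place. Clearing both, in either order, leads to the same market. The claim follows by induction on the number of students.

(b) Clear the undeleted cycles in their original order. At each step, the remaining students and open schools are subsets of those at the corresponding step of the original run, and they include all members of the next cycle. The pointers along that cycle are therefore unchanged.
\end{proof}

\subsection{Clearing Two Markets Side by Side}

Consider a market with at most three open schools, and the same market without student $i_0$. Until a school closes, each student points to the same option in both markets. We call it her \emph{target}. If the target of $i_0$ is $0$, she can be cleared first and displaces nobody. Suppose it is a school, and clear all students with target $0$ from both markets.

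A \emph{move} clears a cycle in one market, or the same cycle in both. A student is \emph{extra} if she remains in exactly one market, and \emph{common} if she remains in both. For an extra student $i$, write $i:a\to b$ if school $a$ points to $i$ in her market and her target is $b$. With $a,b,c$ denoting distinct schools, we consider four configurations:
\begin{enumerate}
\item[(0)] There is no extra student.
\item[(1)] There is exactly one extra student.
\item[(P)] The extra students are $i:a\to b$ and $j:b\to c$, in the same market.
\item[(V)] The extra students are $i:a\to c$ and $j:b\to c$, in different markets.
\end{enumerate}

\begin{lemma}\label{lem:couple}
Suppose that no school has closed, that some student remains in at least one market, and that the markets are in one of the four configurations. Then some move leads again to one of the four configurations.
\end{lemma}

\begin{proof}
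In case (0), clear any cycle in both markets. In the other cases, let $\M$ be the market that contains the extra student $i$, and let $\M'$ be the other one.

\emph{Case (1).} Take a cycle of $\M$. If it avoids $i$, it is also a cycle of $\M'$, and we clear it in both. Otherwise clear it in $\M$ only. Its other students become extra in $\M'$, where the same schools point to them. There are zero, one or two of them, which gives (0), (1) or (P).

\emph{Case (P).} Let $k$ be the student to whom $c$ points in $\M$. If $k=j$, clear $c\to j\to c$ in $\M$ to reach (1). If $k=i$, clear $c\to i\to b\to j\to c$ in $\M$ to reach (0). Otherwise $k$ is common, and $c$ points to her in both markets.
\begin{itemize}
\item If her target is $c$, clear her in both markets. The configuration remains (P).
\item If her target is $a$, clear the cycle of $i,j,k$ in $\M$. This gives (1).
\item If her target is $b$, clear the cycle of $j,k$ in $\M$. The extra students are now $i:a\to b$ in $\M$ and $k:c\to b$ in $\M'$. This is (V).
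\end{itemize}

\emph{Case (V).} If $c$ points to $i$ in $\M$, or to $j$ in $\M'$, clear that student to reach (1). Otherwise $c$ points to the same common student $k$ in both markets. If her target is $c$, clear her in both. If it is $a$, clear the cycle of $i,k$ in $\M$. The extra students are then $j:b\to c$ and $k:c\to a$, both in $\M'$, which is (P). The case of target $b$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Let $\Delta_K$ be the supremum of $N_i$ over markets with at most $K$ open schools. With one school, the seats go to the highest-scoring students who want them, so $\Delta_1=1$. Removing a seat has the same effect as adding a student who ranks that school first and has top priority there. Hence removing a seat also changes at most $\Delta_K$ assignments.

Let $K\in\{2,3\}$. Start from configuration (1) and apply Lemma~\ref{lem:couple} repeatedly. If no school ever closes, everybody receives her target in both markets. Otherwise stop when some school $c$ first closes in one of them. Students already cleared in both markets have the same assignment in both. There are at most $K-1$ extra students, because (P) and (V) require three schools.

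Let $v(i)$ be the unit vector of the target of $i$. Let $\M$ now be the market that initially contained $i_0$, and let $\M'$ be the other one. Their remaining capacities satisfy
\[
q^{\M}-q^{\M'}=\sum_{i\text{ extra in }\M}v(i)-\sum_{i\text{ extra in }\M'}v(i)-v(i_0).
\]
This vector has $\ell_1$-norm at most $K$. Its coordinates are at most $2$ in absolute value, because the two targets are distinct in (P) and cancel in (V). So $c$ has no seat in one market and $r\le2$ seats in the other, and the remaining capacities of the other schools differ by at most $K-r$ in total.

In the market with $r$ seats at $c$, fix a run. Use Lemma~\ref{lem:run}(b) to delete the at most $r$ cycles through $c$ and any seats of $c$ that stay empty. This removes at most $rK$ students and at most $r(K-1)$ seats at other schools, and it changes no other assignment. Call the extra and the deleted students exceptional. There are at most $K-1+rK\le3K-1$ of them.

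School $c$ is now closed in both markets. We can pass from one market to the other by adding or removing exceptional students and at most $K-r+r(K-1)\le3K-4$ seats, one at a time. This takes at most $6K-5$ steps, all among markets with at most $K-1$ open schools. Each step changes at most $\Delta_{K-1}$ assignments of nonexceptional students. Therefore
\[
\Delta_K\le3K-1+(6K-5)\Delta_{K-1},
\]
which gives $\Delta_2\le12$ and $\Delta_3\le164$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
The first bound follows from $|\Psi_i-Y_i|\le N_i$. By Proposition~\ref{prop:mpe}, the MPE equals $\E_\theta[\Psi_i\mid W_i=1]-\E_\theta[\Psi_i\mid W_i=0]$. Hence
\begin{equation}\label{eq:mpeN}
|\U_n'(\theta)|\le1+\E_\theta[N_i\mid W_i=1]+\E_\theta[N_i\mid W_i=0],
\end{equation}
which gives the second bound. Replacing one student by another changes $\bar Y_n$ by at most $329/n$. The third bound is then the inequality of \citet{McD}: a function of $n$ independent variables that each affect it by at most $\gamma$ deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/(n\gamma^2)}$.
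\end{proof}

\section{The Four-School Construction}

\subsection{One Stage}

A \emph{block} is a set of students who have the same first choice and are adjacent in every priority list. Their lower choices and their order within the block will not matter. A \emph{stage} consists of an input block $\s X$ and nine blocks of its own:
\begin{center}
\begin{tabular}{lcccccccccc}
\toprule
Block & $\s X$ & $\s A$ & $\s B$ & $\s C$ & $\s D$ & $\s E$ & $\s P$ & $\bar{\s P}$ & $\s M$ & $\bar{\s M}$\\
\midrule
First choice & 2 & 3 & 1 & 4 & 3 & 2 & 4 & 1 & 3 & 2\\
Size & $x$ & $a$ & $b$ & $c$ & $d$ & $e$ & $p$ & $\bar p$ & $m$ & $\bar m$\\
\bottomrule
\end{tabular}
\end{center}
Blocks may be empty. The \emph{stage lists} of the four schools begin as follows:
\[
\begin{array}{ll}
\text{School 1: } \s X,\ \s P,\ \bar{\s P},\ \s C & \qquad\text{School 2: } \s M,\ \bar{\s M},\ \s A,\ \s X,\ \s D\\
\text{School 3: } \bar{\s M},\ \s B,\ \s P,\ \s C,\ \s E & \qquad\text{School 4: } \bar{\s P},\ \s B,\ \s D
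\end{array}
\]
Each stage list continues, in any fixed order, with all the blocks in the table that it has not yet mentioned, except $\s E$. Thus $\s E$ appears only on the stage list of school 3. Define
\[
a^*:=a+(m-\bar m)_+,\qquad c^*:=c+(p-\bar p)_+ .
\]

\begin{lemma}[Doubling]\label{lem:stage}
Suppose that each school's priority order begins with its stage list, and that each school has more seats than there are members of the stage who rank it first. Then there is a sequence of cycles within the stage that clears all its members except for $x'$ members of $\s E$, where $0\le x'\le e$. Every cleared student receives her first choice. If $a^*\le b\le c^*\le d$, the sequence can be chosen so that
\begin{equation}\label{eq:F}
x'=F(x):=\big(2\min\{x,a^*\}+e-a^*-b+c^*-d\big)_+ .
\end{equation}
\end{lemma}

\begin{proof}
No school closes while only members of the stage are cleared. As long as a member outside $\s E$ remains, every school points to a member of the stage, so there is a cycle within the stage. This proves the first claim. For the second, put $y:=\min\{x,a^*\}$ and clear cycles in the following order.
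\begin{enumerate}
\item Clear $2\to\s M\to3\to\bar{\s M}\to2$ until one of the two blocks is empty. Clear any remainder of $\bar{\s M}$ by $2\to\bar{\s M}\to2$. The remainder of $\s M$ and the block $\s A$ form a set $\s A^*$ of $a^*$ students, all of whom want school 3.
\item Clear $1\to\s X\to2\to\s A^*\to3\to\s B\to1$ exactly $y$ times, which is possible since $y\le a^*\le b$. If $\s X$ is not yet empty, then $\s A^*$ is, and we clear the rest of $\s X$ by $2\to\s X\to2$. Now $\s A^*$ has $a^*-y$ members and $\s B$ has $b-y$.
\item Clear $1\to\s P\to4\to\bar{\s P}\to1$ until one of the two blocks is empty. Clear any remainder of $\bar{\s P}$ by $1\to\bar{\s P}\to1$. The remainder of $\s P$ and the block $\s C$ form a set $\s C^*$ of $c^*$ students, all of whom want school 4.
\item Clear $1\to\s C^*\to4\to\s B\to1$ exactly $b-y\le c^*$ times. Now $\s B$ is empty and $\s C^*$ has $c^*-b+y$ members.
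\item Clear $3\to\s C^*\to4\to\s D\to3$ exactly $c^*-b+y\le d$ times. Now $\s C^*$ is empty and $\s D$ has $d-c^*+b-y$ members.
\item Clear $3\to\s E\to2\to\s A^*\to3$, and then $3\to\s E\to2\to\s D\to3$, for as long as possible.
\end{enumerate}
Before step 6, the only remaining members outside $\s E$ are the $a^*+b-c^*+d-2y$ students in $\s A^*\cup\s D$. If $e$ is at least this number, step 6 clears all of them and \eqref{eq:F} holds. Otherwise it empties $\s E$, and we finish as in the first claim with $x'=0$.
\end{proof}

We call $x'$ the \emph{output} of the stage.

\subsection{Chains of Stages}

A \emph{chain} has stages $j=0,1,2,\dots$ and two final blocks, $\s G$ and $\s H$, whose first choice is school 3. In odd stages the roles of schools 1 and 3 are exchanged. The input block of stage $j$ is $\s E_{j+1}$, the block $\s E$ of stage $j+1$. A school's priority order concatenates its stage lists in \emph{decreasing} order of $j$. It ends with $\s E_0,\s H,\s G$ at school 3 and with $\s G,\s H,\s E_0$ at the other schools. A block that is mentioned twice keeps its higher position.

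A \emph{chain market} is a finite market with this structure, so only finitely many of its blocks are nonempty. Let $n_k$ be the number of its students outside $\s G\cup\s H$ who rank school $k$ first, and suppose that
\begin{equation}\label{eq:cap1}
q_k>n_k\quad\text{for all }k.
\end{equation}
The school that has $\s E_{j+1}$ on its list in stage $j+1$ is the one that lists the input first in stage $j$. We can therefore apply Lemma~\ref{lem:stage} to the stages in decreasing order, with each output serving as the next input. Let $X_j$ be the output of stage $j$, obtained from \eqref{eq:F} whenever that formula applies.

\begin{lemma}[The Final Assignment]\label{lem:read}
Suppose that \eqref{eq:cap1} holds and that
\begin{equation}\label{eq:cap2}
\min\{X_0,|\s G|\}\le q_3-n_3\le|\s H| .
\end{equation}
Then exactly $\min\{X_0,|\s G|\}$ members of $\s G$ are assigned to school 3.
\end{lemma}

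\begin{proof}
After stage 0, school 3 has $q_3-n_3$ seats and school 2 has more than $X_0$. Clear $3\to\s E_0\to2\to\s G\to3$ exactly $\min\{X_0,|\s G|\}$ times. If $\s G$ is now empty, we are done. Otherwise $\s E_0$ is empty, and the cycles $3\to\s H\to3$ fill school 3.
\end{proof}

\subsection{Sampling}

A \emph{chain population} gives mass $\kappa$ to $\s G$, total mass at most $374\kappa$ to the stages, and the rest to $\s H$. Members of the blocks $\s P$ and $\s M$ apply only if treated, and otherwise rank $0$ first. Nothing else depends on treatment. Outcomes are
\[
Y_i(w,k):=\mathbf 1\{i\in\s G,\ k=3\},
\]
so the treatment is pure outreach. We clear nonapplicants first, and block sizes count applicants only.

Scores can be chosen so that the population is smooth whenever the mass of stage $j$ is $O((j+1)2^{-j})$. At each school, give the $r$th block from the bottom the interval $(1-\frac1r,1-\frac1{r+1})$. Within a block, draw the four scores independently from a fixed $C^\infty$ bump density rescaled to these intervals, and give all applicants the same ranking. A block of stage $j$ has $r\le9j+12$ at every school, so each derivative of its density is bounded by a polynomial in $j$. The mass-weighted sum of any collection of these densities thus converges uniformly, together with all its derivatives.

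Let $\Omega_n$ be the event that fewer than $390\kappa n$ students lie outside $\s H$. Their expected share is at most $375\kappa$, so $\Pr(\Omega_n)\to1$ uniformly over chain populations and over $\theta$. On $\Omega_n$, conditions \eqref{eq:cap1} and \eqref{eq:cap2} hold for every $q\in\Q_n$. Indeed, $n_k$ and $n_3+X_0$ are less than $390\kappa n<\eta n$, and $|\s H|>(1-\eta)n$.

Fix $\theta$, and from now on measure block sizes as fractions of $n$. Let $F_j$ be the map \eqref{eq:F} evaluated at the expected sizes in stage $j$. Let $\sigma_j:=\min\{b-a^*,\,c^*-b,\,d-c^*\}$, evaluated at the same sizes. Let $\xi_j$ be the sum, over the nine blocks of stage $j$, of the absolute differences between realized and expected size. Define $\xi_{\s G}$ in the same way for $\s G$, and put $\hat x_j:=X_j/n$. The binomial variance formula gives
\begin{equation}\label{eq:xi}
\E_\theta[\xi_j]\le\frac9{2\sqrt n},\qquad\E_\theta[\xi_{\s G}]\le\frac1{2\sqrt n}.
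\end{equation}

\begin{lemma}[Propagation of Errors]\label{lem:err}
Let $x_0,\dots,x_J\ge0$ satisfy $x_0\le\kappa$ and $x_j=F_j(x_{j+1})$ for $j<J$. In any chain market that satisfies \eqref{eq:cap1}, \eqref{eq:cap2} and $\xi_j\le\sigma_j$ for all $j<J$,
\[
|\bar Y_n-x_0|\le2^J|\hat x_J-x_J|+\sum_{j<J}2^j\xi_j+\xi_{\s G}.
\]
\end{lemma}

\begin{proof}
Since $\xi_j\le\sigma_j$, the realized sizes in stage $j$ satisfy $a^*\le b\le c^*\le d$, so \eqref{eq:F} applies. That expression is $2$-Lipschitz in $x$. It is $1$-Lipschitz in each of the nine sizes, because $2\min\{x,a^*\}-a^*$ is $1$-Lipschitz in $a^*$. Hence $|\hat x_j-x_j|\le2|\hat x_{j+1}-x_{j+1}|+\xi_j$. By Lemma~\ref{lem:read}, $\bar Y_n=\min\{\hat x_0,|\s G|/n\}$, while $x_0=\min\{x_0,\kappa\}$. The bound follows by iteration.
\end{proof}

\section{Proofs for Four Schools}

Throughout this appendix $u_j:=\kappa2^{-j}$, and blocks whose size or mass is not specified are empty.

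\subsection{Proof of Theorem~\ref{th:four}}

\emph{Part (a).} For $j<T$, let the numbers of students in stage $j$ be $a=b=c=d=2^{T-1-j}$ and $e=2^{T-j}$. Let $\s E_T$ consist of one student, and let $|\s G|=|\s H|=2^T$. The total is $6(2^T-1)+1+2^{T+1}=n$. Set $q_3=n_3+2^T$, and $q_k=n$ for $k\ne3$.

For $j<T$, formula \eqref{eq:F} reads $X_j=2\min\{X_{j+1},2^{T-1-j}\}$. Thus $X_0=2^T$ when the student in $\s E_T$ is present, and $X_0=0$ when she is absent. Her presence does not affect $n_3$. By Lemma~\ref{lem:read} and its proof, the last $2^T$ seats of school 3 go to $\s G$ in the first case and to $\s H$ in the second. She displaces at least $2^{T+1}>n/4$ students.

\emph{Part (b).} Let $J$ be the largest integer with $2^J\le\kappa\sqrt n/900$, and let $n$ be large enough that $J\ge2$. For $j<J$, give stage $j$ the masses
\begin{equation}\label{eq:pure}
(a,b,c,d,e)=(1,2,3,4,4)\,u_j ,\qquad\text{so that}\quad F_j(x)=2\min\{x,u_j\},\quad\sigma_j=u_j .
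\end{equation}
Give stage $J$ the masses $(1,2,3,4,4)\kappa$, with mass $\kappa$ in $\s P$ and $\kappa/2$ in $\bar{\s P}$. Then $F_J(0)=\kappa(\theta-1/2)_+$ and $\sigma_J\ge\kappa/2\ge u_J$. Starting from $x_{J+1}=\hat x_{J+1}=0$, the recursion gives $x_0=0$ at $\theta=1/2$ and $x_0=\kappa$ at $\theta=1/2+2^{-J}$.

Let $\Xi:=\sum_{j\le J}2^j\xi_j$. By \eqref{eq:xi}, $\E_\theta[\Xi]\le9\cdot2^J/\sqrt n\le\kappa/100$. So with probability at least $9/10$ we have $\Xi\le\kappa/10$, which implies $\xi_j\le\sigma_j$ for all $j\le J$. On the intersection of this event with $\Omega_n$, Lemma~\ref{lem:err} gives $|\bar Y_n-x_0|\le\kappa/10+\xi_{\s G}$. In every case $|\bar Y_n-x_0|\le\kappa+\xi_{\s G}$. Hence $|\U_n(\theta)-x_0|\le\kappa/5+o(1)$ at both values of $\theta$. For large $n$, welfare rises by at least $\kappa/2$ between them. By the mean value theorem, $\U_n'(\theta)\ge\kappa2^{J-1}\ge\kappa^2\sqrt n/3600$ at some intermediate point. \qed

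\subsection{Proof of Theorem~\ref{th:any}}

\textbf{Step 1: A series for $g$.} We use the Faber--Schauder expansion. Write each integer $r\ge1$ as $2^l+i$ with $0\le i<2^l$. Let $\tau_-,\tau,\tau_+$ be the left end, midpoint and right end of $[i2^{-l},(i+1)2^{-l}]$, and put $\beta_r:=g(\tau)-(g(\tau_-)+g(\tau_+))/2\in[-1,1]$. The $r$th term of the expansion is the tent
\[
2^{l+1}\beta_r(\theta-\tau_-)_+-2^{l+2}\beta_r(\theta-\tau)_++2^{l+1}\beta_r(\theta-\tau_+)_+ .
\]
Call its three signed summands $h_{4r-3},h_{4r-2},h_{4r-1}$. Set $h_{4r}:=0$ and $h_0(\theta):=(g(1)-g(0))\theta$. Then
\[
h_j(\theta)=\alpha_j(\theta-t_j)_+,\qquad t_j\in[0,1],\qquad|\alpha_j|\le j+3,\qquad\alpha_{4r}=0\ \text{ for }r\ge1.
\]
Let $g_j:=g-g(0)-\sum_{j'<j}h_{j'}$, so that $g_j=g_{j+1}+h_j$. For $r\ge0$, the function $g_{4r+1}$ is the difference between $g$ and its piecewise linear interpolant at $0$, $1$ and the first $r$ midpoints. Hence $\|g_{4r+1}\|_\infty\le1$, and $\|g_{4r+1}\|_\infty\to0$ by uniform continuity. For $r\ge1$ we have $g_{4r}=g_{4r+1}$, $g_{4r-1}=g_{4r}+h_{4r-1}$ and $g_{4r-2}=g_{4r-3}-h_{4r-3}$. It follows that $\|g_j\|_\infty\le j+4$ for all $j$.

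Put $\lambda_0:=g(0)$ and $\lambda_j:=\|g_j\|_\infty$ for $j\ge1$, and define $\omega_j:=\lambda_{j+1}+|\alpha_j|+2^{-j}$. Then
\[
\omega_j\le2j+9,\qquad|\lambda_j-\lambda_{j+1}|\le\omega_j,\qquad\omega_{4r}\to0 .
\]

\textbf{Step 2: The population.} Give stage $j$ the masses
\[
(a,b,c,d)=(1,2,3,4)\,\omega_ju_j,\qquad e=(4\omega_j+\lambda_j-\lambda_{j+1})u_j .
\]
If $\alpha_j>0$, give $\s P$ mass $|\alpha_j|u_j$ and $\bar{\s P}$ mass $|\alpha_j|t_ju_j$. If $\alpha_j<0$, give these masses to $\s M$ and $\bar{\s M}$ instead. Stage $j$ has mass at most $17\omega_ju_j$, and the total is at most $17\kappa\sum_{j\ge0}(2j+9)2^{-j}=374\kappa$. This defines a smooth chain population $\Pi_g$.

At the expected sizes under $\theta$, we have $(c^*-c)-(a^*-a)=u_jh_j(\theta)$ and $\sigma_j\ge(\omega_j-|\alpha_j|)u_j\ge2^{-j}u_j$. For $0\le x\le\omega_ju_j$,
\[
F_j(x)=\big(2x+u_j(\lambda_j-\lambda_{j+1}+h_j(\theta))\big)_+ .
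\]
Define $x_j:=u_j(\lambda_j+g_j(\theta))\ge0$. Then $x_{j+1}\le\lambda_{j+1}u_j\le\omega_ju_j$, and substitution gives $F_j(x_{j+1})=x_j$ for every $j$. Moreover, $x_0=\kappa g(\theta)$.

\textbf{Step 3: Convergence.} Fix $J\ge1$. We have $0\le x_J\le2\lambda_Ju_J\le2\omega_Ju_J$. Whatever happens in the earlier stages, the output of stage $J$ is at most the size of $\s E_J$, so $0\le\hat x_J\le5\omega_Ju_J+\xi_J$. Whenever \eqref{eq:cap1} and \eqref{eq:cap2} hold and $\xi_j\le2^{-j}u_j$ for all $j<J$, Lemma~\ref{lem:err} therefore gives
\begin{equation}\label{eq:final}
|\bar Y_n-\kappa g(\theta)|\le5\kappa\omega_J+\sum_{j\le J}2^j\xi_j+\xi_{\s G}.
\end{equation}
By \eqref{eq:xi} and $\Pr(\Omega_n)\to1$, these conditions hold with probability tending to one, uniformly in $\theta$ and $q\in\Q_n$. Outcomes are bounded, so
\[
\limsup_{n\to\infty}\ \sup_{q\in\Q_n}\ \sup_{\theta}\ \E_\theta|\bar Y_n-\kappa g(\theta)|\le5\kappa\omega_J .
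\]
Taking $J=4r\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:lln}}

Give every stage the masses \eqref{eq:pure}. This is a smooth chain population in which nobody responds to treatment. The stages $j\ge J$ have total mass $28u_J$. Fix $z,\delta\in(0,1)$ with $[\kappa(z-\delta),\kappa(z+\delta)]\subset I$, and note that $x_j:=zu_j$ satisfies $x_j=F_j(x_{j+1})$.

Let $L:=(222/\delta)^2$. For large $n$, choose $J$ with $L\le nu_J<2L$, and put $k:=\lfloor znu_J\rfloor$. Let $B_n$ be the event that $\s E_J$ has exactly $k$ members and that all other blocks of the stages $j\ge J$ are empty. Since $k\le nu_J$, we have $\binom nk(4u_J)^k\ge1$, and so
\[
\Pr(B_n)=\binom nk(4u_J)^k(1-28u_J)^{n-k}\ge(1-56L/n)^n\longrightarrow e^{-56L}.
\]
On $B_n$ we have $\hat x_J=k/n$, and hence $2^J|\hat x_J-x_J|\le2^J/n\le\kappa/L\le\kappa\delta/3$.

Conditional on $B_n$, the number of students in any other block of mass $\pi$ is binomial with parameters $n-k$ and $\pi/(1-28u_J)$. Its mean is $n\pi(1+O(1/n))$, uniformly over blocks, and its variance is at most its mean. For large $n$, the mean squared difference between the block's realized share and $\pi$ is thus at most $2\pi/n$. Stage $j$ has five blocks of positive mass, each at most $4u_j$. So $\E[\xi_j\mid B_n]\le15\sqrt{u_j/n}$ for $j<J$, and
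\[
\E\Big[\sum_{j<J}2^j\xi_j\ \Big|\ B_n\Big]\le15\kappa\sum_{j<J}(nu_j)^{-1/2}\le\frac{15\kappa}{\sqrt L}\sum_{l\ge1}2^{-l/2}\le\frac{37\kappa}{\sqrt L}=\frac{\kappa\delta}6 .
\]
With conditional probability at least $1/2$, the sum $\sum_{j<J}2^j\xi_j$ is at most $\kappa\delta/3$. This also implies $\xi_j\le\sigma_j$ for all $j<J$. The events $\Omega_n$ and $\{\xi_{\s G}\le\kappa\delta/3\}$ have conditional probability tending to one. When all three events occur, Lemma~\ref{lem:err} gives $|\bar Y_n-\kappa z|\le\kappa\delta$ for every $q\in\Q_n$. The limit inferior in the theorem is therefore at least $e^{-56L}/2$. Applying this to two intervals at positive distance gives the claim about the variance. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}

Let $u:=\kappa/T$. For $j<T$, give stage $j$ the masses $(a,b,c,d,e)=(2,3,4,5,5)u$, so that $F_j(x)=(2\min\{x,2u\}-u)_+$. Give stage $T$ the masses $(2,3,4,7,8)u$, with mass $2u$ in $\s P$, so that $F_T(0)=2u\theta$. All these stages have $\sigma_j\ge u$, and their total mass is $(19T+26)u\le374\kappa$. Including $\s G$ and $\s H$, there are $5T+8$ nonempty blocks. At each school, give them score intervals of equal length in the prescribed order, with uniform scores on the resulting boxes.

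For $|\theta-1/2|\le2^{-T-1}$, the recursion from $x_{T+1}=0$ gives $x_j=u+2^{T+1-j}u(\theta-1/2)$ for $j\le T$. In particular $x_0\le2u\le\kappa$. Lemma~\ref{lem:err} with $J=T+1$, together with \eqref{eq:xi}, shows that $\U_n(\theta)\to x_0$. \qed

\section{Proofs for the Extensions}

\subsection{Proof of Proposition~\ref{prop:robust}}

Choose $J\ge1$ with $5\kappa\omega_J\le\delta/2$. Generate the market by drawing $n$ students from $\Pi_g$ and replacing each, independently with probability $\varepsilon$, by a draw from $\Pi'$. With probability tending to one, at most $2\varepsilon n$ students are replaced. We work on this event.

Fix a run and delete every cycle that contains a replacement. This removes at most $8\varepsilon n$ students and at most $2\varepsilon n$ seats at each school. By Lemma~\ref{lem:run}(b), the sum of outcomes changes by at most $8\varepsilon n$. What remains is a chain market, obtained from the original sample by removing at most $8\varepsilon n$ students. We continue to divide its block sizes and its total outcome by $n$. Each $\xi_j$, and $\xi_{\s G}$, then exceeds its value in the original sample by at most $8\varepsilon$.

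Take $\varepsilon$ so small that $8\varepsilon\le\kappa4^{-J}$. On $\Omega_n$, the original sample satisfies \eqref{eq:cap1} and \eqref{eq:cap2} with a margin of $10\kappa n$, so the reduced market satisfies them too. With probability tending to one, uniformly in $\theta$, it also satisfies $\xi_j\le\kappa4^{-j}=2^{-j}u_j$ for all $j<J$. Thus \eqref{eq:final} applies to the reduced market. The limit superior in the proposition is then at most $\delta/2+8\varepsilon(2^{J+1}+1)$, which is at most $\delta$ for small $\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:da}}

Fix the reports and a student $i$. Let $\mu^t$ and $\nu^t$ be the DA assignments at capacities $q+t\mathbf 1$, with and without $i$ respectively. We claim that every other student $j$ has
\[
\nu_j^{t-1}\preceq_j\mu_j^t\preceq_j\nu_j^t .
\]
Suppose that the left inequality fails for some student. In the computation of $\mu^t$, consider the first time that a student $j\ne i$ is rejected by the school $k=\nu_j^{t-1}$. At that time, $k$ holds at least $q_k+t-1$ students other than $i$ who have higher priority than $j$. None of them has yet been rejected by her school under $\nu^{t-1}$, so each weakly prefers $k$ to her assignment under $\nu^{t-1}$. By stability, $\nu^{t-1}$ assigns all of them to $k$. Together with $j$ they exceed its capacity, a contradiction.

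For the right inequality, apply the same argument to the first time that some $j$ is rejected by $k=\mu_j^t$ in the computation of $\nu^t$. There $k$ holds $q_k+t$ students with higher priority than $j$, and stability forces $\mu^t$ to assign all of them to $k$, again a contradiction.

If $i$ displaces $j$ at capacities $q+t\mathbf 1$, then $j$ strictly prefers $\nu_j^t$ to $\nu_j^{t-1}$. The sequence $\nu_j^t$ is weakly improving among $K+1$ options, so this happens for at most $K$ values of $t$. The sum of $N_i$ over $t=1,\dots,T$ is therefore at most $Kn$, and \eqref{eq:mpeN} gives the result. \qed

\end{document}
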